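\documentclass[a4paper,11pt]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\title{A Short Proof of the Approximate Leave-One-Out Bound\\ for Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jackknife+ and Jackknife-minmax become much cheaper when each leave-one-out refit is replaced by one Newton step. Cong and Liu justify this replacement by a uniform bound $C_0/\sqrt p$ on the resulting prediction error at a new covariate. We give a one-page proof of their theorem from a resolvent identity and standard Gaussian tail bounds. Under the same assumptions, and with a smaller failure probability, it yields their bound multiplied by an explicit factor of order $\log p/\sqrt p$. It also controls the leave-one-out residuals, so the coverage and efficiency guarantees follow without any earlier result on approximate leave-one-out. The factor can exceed one only if the sample size is small relative to the penalty level or the aspect ratio, and two examples show that the original bound can fail in that range.
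\end{abstract}

\section{Introduction}

Conformal prediction \citep{vovk} turns a regression algorithm into a prediction set for a new response $y_{n+1}$, given a covariate $\x_{n+1}$ and a sample $\mathcal D=\{(\x_i,y_i)\}_{i=1}^n$. Its variants Jackknife+ and Jackknife-minmax \citep{barber} use all $n$ leave-one-out estimators $\hat\theta_{/i}\in\RR^p$. \citet{CL} substitute the approximate leave-one-out (ALO) estimators $\tilde\theta_{/i}$, which come from a single fit. Their main theorem states that, for Gaussian covariates with $n/p$ fixed,
\begin{equation}\label{eq:target}
\max_{1\le i\le n}\bigl|\x_{n+1}^\top\tilde\theta_{/i}-\x_{n+1}^\top\hat\theta_{/i}\bigr|\le\frac{C_0}{\sqrt p}
\end{equation}
with high probability, for an explicit $C_0=O(\polylog n)$.

Their proof treats the error as a bilinear form in $\x_i$ and $\x_{n+1}$ and polarizes it into three quadratic forms. Each is estimated with a second-order perturbation inequality for inverse matrices and an $\ell_4$ concentration inequality, both imported from \citet[Lemmas 25 and 27]{RM}. The main theorem of \citet{RM} is then imported as well, to handle the residuals.

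In this paper we bound the vector $\tilde\theta_{/i}-\hat\theta_{/i}$ directly. Up to a common scalar, both $\tilde\theta_{/i}-\hat\theta$ and $\hat\theta_{/i}-\hat\theta$ have the form $M^{-1}\x_i$. We compare them with $u=H_0^{-1}\x_i$, where $H_0$ is the Hessian at the leave-one-out solution, through the exact identity
\[
M^{-1}\x_i-u=M^{-1}(H_0-M)u .
\]
The matrix $M$ depends on $\x_i$, but the factor $M^{-1}$ costs only its operator norm, so no further expansion is needed. What remains is to bound the coordinates of $u$ and $X_{/i}u$, which are conditionally Gaussian.

\medskip\noindent{\bf Contribution.}
\begin{itemize}
\item We prove \eqref{eq:target}, with the original constant and probability, by an argument that has no polarization, no second-order term and no $\ell_4$ estimate (Theorem~\ref{thm:main}). Its only cited input is the standard bound on the norm of a Gaussian matrix. The right-hand side improves by a factor $\kappa$ of order $\log p/\sqrt p$.
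\item We deduce the efficiency and coverage guarantees of \citet[Theorems 2--4]{CL} from the same estimate, with explicit error terms (Theorems~\ref{thm:ends} and~\ref{thm:cover}).
\item We make the requirement that $n$ be large explicit, as $\kappa\le1$. We also show that \eqref{eq:target} is false without some requirement of this kind (Proposition~\ref{prop:examples}).
\end{itemize}

\noindent{\bf Related work.}
The individual ingredients have precedents. The averaged Hessian, and its comparison with the Hessian at $\hat\theta_{/i}$, come from \citet{RM} and are used by \citet{CL}. Controlling a leave-one-out error through $\|X_{/i}u\|_\infty$ is an idea of \citet{EK} in ridge-regularized robust regression. The resolvent identity is applied to the averaged Hessian in \citet[Section 4.1]{louart}.

The closest results are those of \citet{zouA,zouB}. The first paper bounds the Euclidean error of a Newton step by $\polylog(n)/\sqrt n$, within an analysis of multi-point data removal. The second quotes that bound and conditions on the training data to obtain an error $\polylog(n)/n$ at a test point. Thus neither our rate nor our conditioning step is new. Those papers assume growth bounds on the loss and its third derivative, and tail bounds on the responses, so their results do not imply \eqref{eq:target} under the assumptions below. Our contribution is a short and complete argument under these assumptions, the Euclidean bound included. For non-smooth regularizers, a different approach to ALO is developed by \citet{bellec}.

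\medskip\noindent{\bf Notations.}
Throughout, $n,p\ge2$, $\delta_0:=n/p$ and $n\wedge p:=\min\{n,p\}$. We write $\|\cdot\|$ for the Euclidean norm and for the operator norm. The matrix $X$ has rows $\x_1^\top,\dots,\x_n^\top$, and a subscript $/i$ deletes observation $i$. For $\lambda>0$ and $\eta\in(0,1)$, let $r(\theta)=(1-\eta)r_0(\theta)+\eta\|\theta\|^2$. The estimators $\hat\theta$ and $\hat\theta_{/i}$ minimize, respectively,
\[
F(\theta):=\sum_{j=1}^n\ell(y_j,\x_j^\top\theta)+\lambda r(\theta),
\qquad
F_{/i}(\theta):=F(\theta)-\ell(y_i,\x_i^\top\theta).
\]
The first two derivatives of $\ell(y_j,\cdot)$ at $\x_j^\top\theta$ are $\dot\ell_j(\theta)$ and $\ddot\ell_j(\theta)$, and $\ddot{\boldsymbol\ell}_{/i}:=(\ddot\ell_j)_{j\ne i}$. As in the Hessian formulas of \citet{RM} and \citet{CL}, the regularizer is separable, with Hessian $\diag[\ddot r(\theta)]$ for a vector $\ddot r(\theta)\in\RR^p$. The Hessian of $F_{/i}$ is therefore
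\[
J_{/i}(\theta):=X_{/i}^\top\diag[\ddot{\boldsymbol\ell}_{/i}(\theta)]X_{/i}+\lambda\diag[\ddot r(\theta)].
\]
The prediction at $\x$ is $f(\x^\top\theta)$, for a given $f:\RR\to\RR$.

\section{Preliminaries}

\subsection{Jackknife+}
Fix $\alpha\in[\frac1{n+1},1)$. Let $\hat q^-$ and $\hat q^+$ return the order statistics of ranks $\lfloor\alpha(n+1)\rfloor$ and $\lceil(1-\alpha)(n+1)\rceil$ of $n$ numbers. With $\mu_i:=f(\x_{n+1}^\top\hat\theta_{/i})$ and $R_i:=|y_i-f(\x_i^\top\hat\theta_{/i})|$, the Jackknife+ and Jackknife-minmax intervals are
\[
\hat C^{+}:=\bigl[\hat q^-\{\mu_i-R_i\},\ \hat q^+\{\mu_i+R_i\}\bigr],
\qquad
\hat C^{\rm mm}:=\bigl[\min_i\mu_i-\hat q^+\{R_i\},\ \max_i\mu_i+\hat q^+\{R_i\}\bigr].
\]
For i.i.d.\ observations and a fitting rule that treats them symmetrically, \citet{barber} prove
\begin{equation}\label{eq:barber}
\PP\{y_{n+1}\in\hat C^{+}\}\ge1-2\alpha,
\qquad
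\PP\{y_{n+1}\in\hat C^{\rm mm}\}\ge1-\alpha .
\end{equation}

\subsection{Leave-one-out approximation}
With $J:=\nabla^2F(\hat\theta)$, the ALO estimator of \citet{RM} is
\begin{equation}\label{eq:alo}
\tilde\theta_{/i}:=\hat\theta+\frac{\dot\ell_i(\hat\theta)\,J^{-1}\x_i}{1-\ddot\ell_i(\hat\theta)\,\x_i^\top J^{-1}\x_i}.
\end{equation}
Using $\tilde\theta_{/i}$ in place of $\hat\theta_{/i}$ in $\mu_i$ and $R_i$ gives the accelerated intervals $\tilde C^{+}$ and $\tilde C^{\rm mm}$ of \citet{CL}. We abbreviate
\[
e_i:=\tilde\theta_{/i}-\hat\theta_{/i},\qquad
\Delta_i:=\hat\theta_{/i}-\hat\theta,\qquad
\theta_{i,t}:=(1-t)\hat\theta_{/i}+t\hat\theta .
\]

\subsection{Assumptions in \texorpdfstring{\citet{CL}}{Cong and Liu}}

\begin{assumption}\label{as:convex}
The functions $\ell(y,\cdot)$ and $r_0$ are non-negative, convex and twice differentiable.
\end{assumption}

\begin{assumption}\label{as:gauss}
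The pairs $(\x_i,y_i)$, $1\le i\le n+1$, are i.i.d., and $\x_i\sim N(0,\Sigma)$ with $\|\Sigma\|=c/p$.
\end{assumption}

\begin{assumption}\label{as:smooth}
There are $c_1=c_1(n)$ and $c_2=c_2(n)$ of size $O(\polylog n)$, a constant $\nu>0$, and sequences $q_n,\tilde q_n\to0$ with the following properties.

\noindent(a) With probability at least $1-q_n$, for all $i\le n$ and $t\in[0,1]$,
\[
|\dot\ell_i(\hat\theta)|\le c_1,\qquad
\|\ddot{\boldsymbol\ell}_{/i}(\theta_{i,t})-\ddot{\boldsymbol\ell}_{/i}(\hat\theta)\|\le c_2\|\Delta_i\|,\qquad
\|\ddot r(\theta_{i,t})-\ddot r(\hat\theta)\|\le c_2\|\Delta_i\|.
\]
(b) With probability at least $1-\tilde q_n$, we have $J_{/i}(\theta_{i,t})\succeq\nu I$ for all $i\le n$ and $t\in[0,1]$.
\end{assumption}

\begin{remark}
\citet{CL} also bound the spectrum of $\Sigma$ from below and assume a single-index model for the response. We need neither condition.
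\end{remark}

\subsection{Approximation error bound in \texorpdfstring{\citet{CL}}{Cong and Liu}}
Put $\omega:=c(\sqrt{\delta_0}+3)^2$ and
\begin{align}
C_0&:=\frac{216\,c^{3/2}}{\nu^3}\Bigl(1+\sqrt{\delta_0}\,\omega\,\frac{\log n}{\log p}\Bigr)
\Bigl(c_1^2c_2+c_1^3c_2^2\,\frac{5\sqrt c\,(1+\omega)}{\nu^2}\Bigr),\label{eq:C0}\\
p_1(n)&:=\frac{16n}{(n-1)^3}+\frac{16n}{p^3}+8ne^{-p}+q_n+\tilde q_n .\notag
\end{align}
Theorem 1 of \citet{CL} asserts that \eqref{eq:target} holds with probability at least $1-p_1(n)$, under Assumptions~\ref{as:convex}--\ref{as:smooth}, for $n/p=\delta_0$ and $n$ large enough that $q_n+\tilde q_n<1/2$.

\section{Main results}

The statements about intervals use one more assumption from \citet{CL}.

\begin{assumption}\label{as:density}
The function $f$ is $L$-Lipschitz, and $\PP\{y_1\in[a,b]\mid\x_1\}\le L(b-a)$ for all $a\le b$.
\end{assumption}

Our bounds are expressed through
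\[
\tau_k:=\sqrt{\frac{8c\log k}{p}},\qquad
\varepsilon_n:=\frac{4\sqrt{5c}\;c_1^2c_2}{\nu^3}\,(\omega\tau_n+\lambda\tau_p),\qquad
\kappa:=\max\{\lambda,\delta_0^{-1/2}\}\,\frac{\log p}{3\sqrt p},
\]
and the failure probability
\[
p_0(n):=\frac2{n^2}+\frac{4n}{p^3}+(n+1)e^{-p}+q_n+\tilde q_n\ \le\ p_1(n).
\]

\subsection{Approximation guarantees}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:convex}--\ref{as:smooth} hold. For all $n,p\ge2$, with probability at least $1-p_0(n)$,
\begin{equation}\label{eq:main}
\max_{1\le i\le n}\|\tilde\theta_{/i}-\hat\theta_{/i}\|\le\varepsilon_n
\qquad\text{and}\qquad
\max_{1\le i\le n}\bigl|\x_{n+1}^\top\tilde\theta_{/i}-\x_{n+1}^\top\hat\theta_{/i}\bigr|
\le\tau_{n\wedge p}\,\varepsilon_n\le\kappa\,\frac{C_0}{\sqrt p}.
\end{equation}
In particular, \eqref{eq:target} holds with probability at least $1-p_1(n)$ whenever $\kappa\le1$. For any fixed $\lambda$ and $\delta_0$, this is the case for all large $n$.
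\end{theorem}

\begin{remark}
If $\lambda\le4$ and $\delta_0\ge1/250$, every sample size is covered. For $n\le5$ we have $p_1(n)>1$, so there is nothing to prove. For $n\ge6$ we have $\kappa\le1$, because $4\log p\le3\sqrt p$ and $\log p\le\log(250n)\le3\sqrt n$.
\end{remark}

Let $h_n:=L(\tau_{n\wedge p}+\sqrt{5c})\,\varepsilon_n$. As $n\to\infty$ with $\delta_0$, $\lambda$ and $c$ fixed, $h_n=O(\polylog(n)/\sqrt n)$ and $p_0(n)\to0$. The next two results therefore contain Theorems 2--4 of \citet{CL}.

\begin{theorem}\label{thm:ends}
Let Assumptions~\ref{as:convex}--\ref{as:density} hold. With probability at least $1-p_0(n)$, each endpoint of $\tilde C^{+}$ and $\tilde C^{\rm mm}$ is within $h_n$ of the corresponding endpoint of $\hat C^{+}$ and $\hat C^{\rm mm}$.
\end{theorem}

\begin{theorem}\label{thm:cover}
Let Assumptions~\ref{as:convex}--\ref{as:density} hold. Then
\[
\PP\{y_{n+1}\in\tilde C^{+}\}\ge1-2\alpha-2Lh_n-p_0(n),
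\qquad
\PP\{y_{n+1}\in\tilde C^{\rm mm}\}\ge1-\alpha-2Lh_n-p_0(n).
\]
\end{theorem}

\section{Discussion}

Two points about Theorem~\ref{thm:main} call for comment.
\begin{description}
\item[Q1:] Could \eqref{eq:target} be proved with $q_n+\tilde q_n<1/2$ as the only condition on the size of $n$?
\item[Q2:] Would the classical error bound for a Newton step already suffice?
\end{description}

The answer to Q1 is no. A large penalty level and a small aspect ratio, the two parameters in $\kappa$, can each break the bound.

\begin{proposition}\label{prop:examples}
In each of the following cases there are a model satisfying Assumptions~\ref{as:convex}--\ref{as:smooth} and a sample size with $q_n+\tilde q_n<1/2$ at which \eqref{eq:target} has probability less than $1-p_1(n)$:
(a) $\delta_0=c=1$, with $\lambda$ large;
(b) $\lambda=1$, with $\delta_0$ small and $c$ large.
\end{proposition}

The examples reflect two differences between the statement in \citet{CL} and its proof. That proof applies the bound $c_2$ to $\lambda\ddot r$ instead of $\ddot r$. It also works with a threshold containing a factor $\log p$ that is absent from the statement. What it supports is thus the bound $C_0\log p/\sqrt p$, with $\lambda\ddot r$ in Assumption~\ref{as:smooth}(a). Our proof gives this version for all $n,p\ge2$ with no side condition. Indeed, under that reading $\lambda$ is absorbed into the vector $b$ of Step 2 below, so it is replaced by $1$ in $\varepsilon_n$ and $\kappa$, and then $\kappa=\log p/(3\sqrt{n\wedge p})\le\log p$.

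As for Q2, the classical estimate (see \citealp{RH}, for an account) uses only operator norms and gives $\|e_i\|=O(c_1^2c_2)$. Conditioning on $\mathcal D$ then bounds the error at $\x_{n+1}$ by $O(c_1^2c_2\sqrt{\log p/p})$. This can miss \eqref{eq:target} by a factor $\sqrt{\log p}$, and it gives no decay for the residuals. The comparison with $u$ removes both defects.

We have not revisited the asymptotic equivalence of conformal methods in \citet[Theorem 6]{CL}, which concerns a different set of assumptions.

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\section*{\centering\LARGE Appendix}

\section*{Organization}
The proofs are arranged as follows. Theorem~\ref{thm:main} needs only the first two sections.
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Section}&\textbf{Content}\\
\midrule
\ref{app:facts}&Three standard Gaussian bounds\\
\ref{app:main}&The approximation error (Theorem~\ref{thm:main})\\
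\ref{app:intervals}&Endpoints and coverage (Theorems~\ref{thm:ends} and~\ref{thm:cover})\\
\ref{app:examples}&The two counterexamples (Proposition~\ref{prop:examples})\\
\bottomrule
\end{tabular}
\end{center}

\section{Existing Results}\label{app:facts}

Let $\x\sim N(0,\Sigma)$ with $\|\Sigma\|=c/p$, and let $v$ be a random vector independent of $\x$. Given $v$, the variable $v^\top\x$ is centered Gaussian with variance at most $c\|v\|^2/p$. Hence
\begin{equation}\label{eq:tail}
\PP\{|v^\top\x|>\tau_k\|v\|\}\le2k^{-4}\qquad(k\ge2).
\end{equation}
We also use
\begin{equation}\label{eq:norms}
\PP\{\|\x\|^2>5c\}\le e^{-p},\qquad \PP\{\|X\|^2>\omega\}\le e^{-p}.
\end{equation}
The first bound is Markov's inequality: $\PP\{\chi_p^2>5p\}\le e^{-2p}\,\mathbb E e^{2\chi^2_p/5}=e^{-2p}5^{p/2}\le e^{-p}$. For the second, write $X=G\Sigma^{1/2}$, where $G$ has i.i.d.\ $N(0,1)$ entries, and take $s=2\sqrt p$ in the inequality $\PP\{\|G\|>\sqrt n+\sqrt p+s\}\le e^{-s^2/2}$ \citep[Theorem II.13]{DS}.

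\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $S$ be the event that the inequalities in Assumption~\ref{as:smooth} hold, that $\|X\|^2\le\omega$, and that $\|\x_i\|^2\le5c$ for all $i\le n$. By \eqref{eq:norms}, $\PP(S^c)\le q_n+\tilde q_n+(n+1)e^{-p}$. For a given $i$, write
\[
H_t:=J_{/i}(\theta_{i,t})\succeq2\lambda\eta I,\qquad u:=H_0^{-1}\x_i .
\]
Steps 1 and 2 are deterministic and take place on $S$. There $H_t$ is bounded in $t$ by Assumption~\ref{as:smooth}(a), and we set $\bar H:=\int_0^1H_t\,dt$. Both $H_t$ and $\bar H$ are $\succeq\nu I$.

\medskip\noindent{\bf Step 1: two exact formulas.} We have
\begin{equation}\label{eq:exact}
\hat\theta_{/i}-\hat\theta=\dot\ell_i(\hat\theta)\,\bar H^{-1}\x_i,
\qquad
\tilde\theta_{/i}-\hat\theta=\dot\ell_i(\hat\theta)\,H_1^{-1}\x_i .
\end{equation}
For the first, note that $t\mapsto\nabla F_{/i}(\theta_{i,t})$ has derivative $-H_t\Delta_i$, and by optimality it equals $0$ at $t=0$ and $-\dot\ell_i(\hat\theta)\x_i$ at $t=1$. The second is \eqref{eq:alo} combined with the Sherman--Morrison formula for $H_1=J-\ddot\ell_i(\hat\theta)\x_i\x_i^\top$. In particular, $\|\Delta_i\|\le c_1\sqrt{5c}/\nu$.

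\medskip\noindent{\bf Step 2: comparison with $u$.} Apply the identity $M^{-1}\x_i-u=M^{-1}(H_0-M)u$ to $M=H_1$ and to $M=\bar H$, and subtract. By \eqref{eq:exact},
\[
\|e_i\|\le\frac{2c_1}{\nu}\sup_{0\le t\le1}\|(H_t-H_0)u\| .
\]
Now $H_t-H_0=X_{/i}^\top\diag[a]X_{/i}+\lambda\diag[b]$, where $a$ and $b$ are the increments of $\ddot{\boldsymbol\ell}_{/i}$ and $\ddot r$ from $\theta_{i,0}$ to $\theta_{i,t}$. Assumption~\ref{as:smooth}(a), used at $0$ and at $t$, gives $\|a\|,\|b\|\le2c_2\|\Delta_i\|\le2c_1c_2\sqrt{5c}/\nu$. Since $\|\diag[a]w\|\le\|a\|\,\|w\|_\infty$ for every vector $w$, we obtain
\begin{equation}\label{eq:det}
\|e_i\|\le\frac{4\sqrt{5c}\;c_1^2c_2}{\nu^2}\Bigl(\sqrt\omega\,\|X_{/i}u\|_\infty+\lambda\|u\|_\infty\Bigr).
\end{equation}

\medskip\noindent{\bf Step 3: a union bound.} The matrices $X_{/i}$ and $H_0=J_{/i}(\hat\theta_{/i})$ are functions of $\mathcal D_{/i}$, so they are independent of $\x_i$. The vector $e_i$ is a function of $\mathcal D$, so it is independent of $\x_{n+1}$. Thus \eqref{eq:tail} applies, without conditioning on $S$, to each of the inequalities
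\begin{align*}
|v^\top\x_i|&\le\tau_n\|v\|&&\text{for the $n-1$ rows $v^\top$ of }X_{/i}H_0^{-1},\\
|v^\top\x_i|&\le\tau_p\|v\|&&\text{for the $p$ rows $v^\top$ of }H_0^{-1},\\
|e_i^\top\x_{n+1}|&\le\tau_{n\wedge p}\|e_i\|.
\end{align*}
The probability that one of them fails for some $i$ is at most
\[
2n\Bigl(\frac{n-1}{n^4}+\frac p{p^4}+\frac1{n^4}+\frac1{p^4}\Bigr)\le\frac2{n^2}+\frac{4n}{p^3}.
\]
So with probability at least $1-p_0(n)$ they all hold and $S$ occurs. On $S$, the rows in the first two lines have norms at most $\sqrt\omega/\nu$ and $1/\nu$. Therefore $\|X_{/i}u\|_\infty\le\tau_n\sqrt\omega/\nu$ and $\|u\|_\infty\le\tau_p/\nu$. Now \eqref{eq:det} gives $\|e_i\|\le\varepsilon_n$, and the third line gives $|\x_{n+1}^\top e_i|\le\tau_{n\wedge p}\varepsilon_n$.

Finally, we compare constants. Using $\tau_{n\wedge p}\le\tau_n,\tau_p$ and $32\sqrt5<72=216/3$,
\[
\tau_{n\wedge p}\,\varepsilon_n
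\le\frac{72\,c^{3/2}c_1^2c_2}{\nu^3}\,\frac{\log p}{p}\Bigl(\lambda+\omega\frac{\log n}{\log p}\Bigr)
\le\frac{\kappa}{\sqrt p}\cdot\frac{216\,c^{3/2}c_1^2c_2}{\nu^3}\Bigl(1+\sqrt{\delta_0}\,\omega\frac{\log n}{\log p}\Bigr)
\le\kappa\,\frac{C_0}{\sqrt p}.
\]
This proves \eqref{eq:main}.\qed

\section{Proof of Theorems~\ref{thm:ends} \& \ref{thm:cover}}\label{app:intervals}

Suppose that \eqref{eq:main} holds and that $S$ occurs. By Step 3, this has probability at least $1-p_0(n)$. Replacing $\hat\theta_{/i}$ by $\tilde\theta_{/i}$ then changes $\mu_i$ by at most $L\tau_{n\wedge p}\varepsilon_n$. It changes $R_i$ by at most $L\|\x_i\|\|e_i\|\le L\sqrt{5c}\,\varepsilon_n$. An order statistic is monotone in each argument and commutes with adding a common constant, so it moves by no more than the largest change in its arguments. Each endpoint therefore moves by at most $h_n$, which proves Theorem~\ref{thm:ends}.

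Let $\hat C=[A,B]$ be either exact interval, and let $\tilde C$ be its accelerated version. On the same event,
\[
\hat C\setminus\tilde C\subseteq[A,A+h_n]\cup[B-h_n,B].
\]
The set on the right is determined by $(\mathcal D,\x_{n+1})$. Conditioning on this pair and using Assumption~\ref{as:density}, we see that it contains $y_{n+1}$ with probability at most $2Lh_n$. Hence
\[
\PP\{y_{n+1}\in\tilde C\}\ge\PP\{y_{n+1}\in\hat C\}-2Lh_n-p_0(n),
\]
and Theorem~\ref{thm:cover} follows from \eqref{eq:barber}.\qed

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

In both examples $\Sigma=(c/p)I$, and $y_i\sim N(0,1)$ is independent of $\x_i$. The additional conditions of \citet{CL} are then met as well. The functions involved are smooth, so \eqref{eq:exact} holds for every data set.

\medskip\noindent{\bf (a) A large penalty level.}
Let $n=p$, $c=1$, $\ell(y,z)=(y-z)^2/2$ and $\phi(s)=s^2+\sqrt{1+s^2}$. For $\lambda>1$, choose $\eta=1/\lambda$ and $r_0(\theta)=(\lambda-1)^{-1}\sum_k\sqrt{1+\theta_k^2}$. Then $\lambda r(\theta)=\sum_k\phi(\theta_k)$, so none of the estimators depends on $\lambda$. Since $\phi''>2$ and $\sup|\phi'''|<1$, we may take $\nu=2$, $\tilde q_n=0$ and $c_2=1/\lambda$.

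The optimality of $\hat\theta$ and $\hat\theta_{/i}$ gives $|y_i-\x_i^\top\hat\theta|\le|y_i-\x_i^\top\hat\theta_{/i}|$, and $F_{/i}(\hat\theta_{/i})\le F_{/i}(0)$ gives $\|\hat\theta_{/i}\|^2\le\frac12\sum_{j\ne i}y_j^2$. Given $\mathcal D_{/i}$, the residual $y_i-\x_i^\top\hat\theta_{/i}$ is thus centered Gaussian, with variance at most $4$ whenever $\sum_{j\ne i}y_j^2\le5n$. So we may take $c_1=6\sqrt{\log n}$ and $q_n=n(2n^{-4}+e^{-n})$. Fix $n=10$, for which $q_n<p_1(n)<1/2$.

By the analytic implicit function theorem, $e_1$ is a real-analytic function of the data. It is not identically zero. Indeed, take $y_1=1$, $\x_1=(1,0,\dots,0)^\top$ and $\x_j=0$ for $2\le j\le n$. Then $\hat\theta_{/1}=0$ and $\hat\theta=s\x_1$ for some $s>0$, and
\[
e_1=\Bigl(s-\frac{\phi'(s)}{\phi''(s)}\Bigr)\x_1\ne0,
\qquad\text{since}\qquad
\frac{\phi'(s)}s=2+(1+s^2)^{-1/2}>2+(1+s^2)^{-3/2}=\phi''(s).
\]
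Hence $\x_{n+1}^\top e_1\ne0$ almost surely, and its law does not depend on $\lambda$. As $\lambda\to\infty$ we have $C_0\to0$, so the probability of \eqref{eq:target} tends to $0$.

\medskip\noindent{\bf (b) A small aspect ratio.}
Let $\lambda=1$, $r(\theta)=\|\theta\|^2/2$ and $\ell(y,z)=\psi(z)/c$, where $\psi(z)=\log(1+e^{-z})$. The first three derivatives of $\psi$ are smaller than $1$ in absolute value. For any $c$ and $\delta_0$, Assumption~\ref{as:smooth} therefore holds with $\nu=1$, $\tilde q_n=0$, $c_1=1/c$, $c_2=\sqrt\omega/c$ and $q_n=e^{-p}$. At the single sample size $n=10$ we shall use another valid pair $(c_2,q_n)$.

First take $c=1$ and $n=10$, and let $p\to\infty$. Write $U\asymp V$ if $U/V$ and $V/U$ are bounded in probability. We have $XX^\top\to I$ in probability. The fitted values $z=X\hat\theta$ satisfy $z=-XX^\top\psi'(z)$, with $\psi'$ applied coordinatewise. Hence each $z_j$ tends in probability to the root $z_*>0$ of $z_*+\psi'(z_*)=0$, and $\psi'''(z_*)\ne0$.

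Fix $i$ and put $Z=X_{/i}$. Then $\bar H=I+Z^\top DZ$ for a diagonal matrix $0\preceq D\preceq I$, and $\|Z\x_i\|\asymp p^{-1/2}$. By \eqref{eq:exact},
\[
\|\Delta_i\|\asymp1,\qquad
d:=Z\Delta_i=\psi'(z_i)(I+ZZ^\top D)^{-1}Z\x_i,\qquad
\|d\|\asymp p^{-1/2}.
\]
The increments of $\ddot{\boldsymbol\ell}_{/i}$ in Assumption~\ref{as:smooth}(a) have norm at most $\|d\|$. So $c_2=K/\sqrt p$ and $q_n=1/4$ are valid for some constant $K$ and all large $p$. Also by \eqref{eq:exact}, $H_1e_i=(\bar H-H_1)\Delta_i=Z^\top w$, where
\[
w_j=\psi'(z_j+d_j)-\psi'(z_j)-\psi''(z_j)d_j=\bigl(\tfrac12\psi'''(z_*)+o_{\PP}(1)\bigr)d_j^2\qquad(j\ne i).
\]
Since $n$ is fixed, $\|e_i\|\asymp\|w\|\asymp p^{-1}$, and therefore $|\x_{n+1}^\top e_i|\asymp p^{-3/2}$.

Passing from $c=1$ to a general $c$ multiplies the covariates by $\sqrt c$ and divides all estimators by $\sqrt c$. The prediction errors are unchanged, and $c_2$ is divided by $\sqrt c$. For each $p$, consider the model with $\delta_0=10/p$ and $c=p$. At $n=10$ it has $c_1=1/p$, $c_2=K/p$ and $\omega=O(p)$, so \eqref{eq:C0} gives
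\[
\frac{C_0}{\sqrt p}=O\Bigl(p\cdot\frac{\sqrt p}{\log p}\cdot p^{-3}\Bigr)=o(p^{-3/2}).
\]
The probability of \eqref{eq:target} thus tends to $0$, while $p_1(10)\to\frac{160}{729}+\frac14<\frac12$.\qed

\end{document}
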